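\documentclass[leqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\textbf{\Large A sharp threshold for telling a continuous-time random walk\\ from its subdiffusion limit}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data with long constant periods are modeled both by continuous-time random walks and by their scaling limit, a Brownian motion time-changed by an inverse $\beta$-stable subordinator. This paper determines when the two models can be told apart from equally spaced observations. We assume that the Laplace transform of the waiting times is analytic in a sector and has a second-order expansion at the origin, and that the jumps are centered, with a bounded density and six moments. Apart from one degenerate case, we obtain a necessary and sufficient condition for the total variation distance between the models to vanish, for any number of paths and sampling times, and we construct tests attaining the threshold. For one path with stable or Mittag--Leffler waiting times, observed every $\Delta$ time units up to time $T$, the condition is $\Delta\gg T^{2/5}$. This holds for every $\beta\in(0,1)$ and every unskewed jump distribution except the Laplace distribution, for which the condition is $\Delta\gg T^{1/3}$. For skewed jumps it is $\Delta\gg T^{1/2}$.
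\end{abstract}

\section{Introduction}\label{section_1}

The price of a rarely traded asset, like the position of a particle in a medium with traps, stays constant for long stretches of time. Two descriptions of such data are in common use. One is a \textit{continuous-time random walk}, which makes independent jumps after independent waiting times whose tail decays like $z^{-\beta}$, $0<\beta<1$. The other is the \textit{subdiffusion} $(B_{E_t})$, a Brownian motion run with the inverse of an independent $\beta$-stable subordinator. The second is the scaling limit of the first \cite{MS}, and the two are often used interchangeably. For example, Kerger and Kobayashi \cite{KK} estimate $\beta$ from $n$ observed paths by regarding each as a path of a discretized subdiffusion $(B_{E^\delta_t})$ with step size $\delta$. That process is a walk with stable waiting times and Gaussian jumps. They point out that they have no simple rule for choosing $\delta$. Behind this lies a basic question: when do the data see the difference between the walk and its limit?

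The available approximation results do not answer it. Pathwise and weak errors for the discretized clock and for equations driven by it are studied in \cite{BJK,JumKobayashi,Magdziarz}, and rates of weak convergence for walks in \cite{Kolokoltsov}. A statistical procedure, however, may be any function of a growing number of observations, so the relevant distance is total variation. The closest results that we know concern processes with independent increments. Duval and Hoffmann \cite{DH} and Duval \cite{Duval} studied how information disappears when a compound Poisson process is sampled more and more sparsely. Carpentier, Duval and Mariucci \cite{CDM} estimated the total variation error of the Gaussian approximation to small jumps. The analogous question for discrete approximations of diffusions is treated in \cite{GL,Wang}. In our setting the increments are neither independent nor stationary, the observed process is not Markov, and the number of nonzero increments remains random in the limit.

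This paper answers the question under conditions (W) and (J) of Section \ref{section_2}. These cover stable, Mittag--Leffler and Lomax waiting times, and all centered jump distributions with a bounded density and six moments. Suppose that $n$ paths are observed at times $1,\dots,m$. Theorems \ref{theorem_upper} and \ref{theorem_lower} show that, apart from one degenerate case, the two models merge in total variation if and only if an explicit quantity $\Lambda$ tends to $0$, and that they can be separated with vanishing error if $\Lambda\to\infty$. For the model of \cite{KK}, with driftless outer process,
\[
\Lambda\asymp n\delta+nm^\beta\delta^{3/2}.
\]
The exponent $3/2$ lies strictly between the exponents $1$ and $2$ that skewness and kurtosis produce in a sum of independent variables. It comes from the cusp at the origin in the density of a subdiffusion increment. It is present even for Gaussian jumps, and exactly one jump distribution, the Laplace distribution, avoids it; see Remark \ref{remark_cusp}. Section \ref{section_5} translates the result into a condition on the sampling interval and a rule for choosing $\delta$.

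The proof uses the splitting construction of \cite{AN,Nummelin}, Lindeberg's method of replacing one step at a time, and contour integrals of the kind used in the numerical analysis of equations with memory \cite{LST}. The main difficulty is that the positions of the renewals between sampling times are hidden, and revealing all of them makes the two models too easy to distinguish. We therefore reveal different hidden variables at different stages of the replacement.

\section{Continuous-time random walks and their limits}\label{section_2}

Fix $\beta\in(0,1)$. Let $(D_\ell)_{\ell\ge0}$ be the subordinator with $\E[e^{-sD_\ell}]=e^{-\ell s^\beta}$. We write $p_\ell$ for the density of $D_\ell$ and $\nu(z)=\beta z^{-1-\beta}/\Gamma(1-\beta)$ for the L\'evy density. Let $E_t=\inf\{\ell:D_\ell>t\}$, let $B$ be an independent Brownian motion, and put $X^0_t=B_{E_t}$. The density of $B_\ell$ is denoted by $\phi_\ell$.

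Let $(Z_i)$ and $(\xi_i)$ be independent i.i.d.\ sequences. For $\delta\in(0,1]$, put $\zeta=\delta^{1/\beta}$ and
\[
X^\delta_t=\sqrt\delta\sum_{i=1}^{K_t}\xi_i,\qquad K_t=\max\{k\ge0:\zeta(Z_1+\dots+Z_k)\le t\}.
\]
A tilde denotes the Laplace transform and a hat the Fourier transform. Let $S_\theta=\{s\ne0:|\arg s|\le\pi/2+\theta\}$. We assume the following throughout.

\begin{itemize}
\item[(W)] $Z_1>0$ has a density $f$, and $\tilde f$ extends analytically to $S_{3\eta}$ for some $\eta>0$. In this sector, $\tilde f(s)=O(|s|^{-\vartheta})$ as $s\to\infty$ for some $\vartheta\in(0,1)$, and
\[
\tilde f(s)=1-s^\beta+(\lambda+o(1))s^{\beta+\rho}\quad\text{as } s\to0,
\]
where $\rho\in(0,\beta]$, $\lambda\in\mathbb R$, and $\lambda\neq0$ if $\rho<\beta$.
\item[(J)] $\xi_1$ has a bounded density $g$, mean $0$, variance $1$ and a finite sixth moment.
\end{itemize}

Stable waiting times, $\tilde f(s)=e^{-s^\beta}$, satisfy (W) with $\rho=\beta$ and $\lambda=1/2$. With Gaussian jumps they give the process $(B_{E^\delta_t})$ of \cite{KK}. Mittag--Leffler waiting times, $\tilde f(s)=1/(1+s^\beta)$, which define the fractional Poisson process \cite{MNV}, have $\rho=\beta$ and $\lambda=1$. For Lomax waiting times, $\Prob(Z_1>z)=(1+z/z_0)^{-\beta}$ with $z_0^{-\beta}=\Gamma(1-\beta)$, we have $\tilde f(s)=1-s^\beta+z_0s/(1-\beta)+O(|s|^{1+\beta})$. Thus $\rho=\min(\beta,1-\beta)$, and $\lambda\ne0$ exactly when $\beta\ge1/2$.

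For $\delta\ge0$, let $P^\delta_{n,m}$ be the law of $n$ independent copies of $(X^\delta_1,\dots,X^\delta_m)$. Let $\kappa=\E[\xi_1^3]$. Put $\iota=0$ if $g$ is the Laplace density, that is, if $\hat g(t)=1/(1+t^2/2)$, and $\iota=1$ otherwise. Define
\begin{align}\label{def_Lambda}
\omega=\delta^{\rho/\beta},\qquad
\eps^2=\kappa^2\delta+\iota\,\delta^{3/2}+\omega^2,\qquad
\Lambda=n\bigl(\delta+m^\beta\eps^2\bigr).
\end{align}
Note that $\delta\le\omega\le\eps$. Positive constants $c$ and $C$ depend only on $\beta$, $f$ and $g$ and may change from line to line. In the proofs, $\delta$ is small.

For finite measures, write $H^2(\mu,\mu')=\int(\sqrt{\dd\mu}-\sqrt{\dd\mu'})^2$. The metric $H$ does not increase when the same Markov kernel is applied to both measures, and in particular when coordinates are dropped. For probability measures, $\TV\le H$, and $H^2$ is subadditive over products. We often use $(\sqrt p-\sqrt q)^2\le\min\{(p-q)^2/q,\,|p-q|\}$.

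We now record some consequences of (W). Take $\eta<\pi/8$ so small that $\beta(\pi/2+3\eta)<\pi/2$. Since $|\tilde f|<1$ on $S_0$, continuity and the behavior of $\tilde f$ at $0$ and $\infty$ allow us to decrease $\eta$ further so that, on $S_{3\eta}$,
\begin{align}\label{psi_bounds}
|\tilde f(s)|\le e^{-c\min(|s|^\beta,1)},\qquad
|\psi_\delta(s)|\le C|s|^\beta,\qquad
|\psi_\delta(s)-s^\beta|\le C\omega|s|^{\beta+\rho}.
\end{align}
Here $\psi_\delta(s)=(1-\tilde f(\zeta s))/\delta$. Let $F$ be the law of $\zeta Z_1$, write its density as $\delta\nu_\delta$, and put $\nu_0=\nu$. The formula $f(z)=(2\pi i)^{-1}\int_{\partial S_{3\eta}}e^{sz}\tilde f(s)\,\dd s$ extends $f$ analytically to $|\arg z|<3\eta$. The same integral with $1-s^\beta$ in place of $\tilde f(s)$ equals $\nu(z)$. Estimating the integrals and rescaling, we obtain for $|\arg z|\le2\eta$
\begin{align}\label{nu_bounds}
|\nu_\delta(z)-\nu(z)|\le C|z|^{-1-\beta}(\zeta/|z|)^\rho,\qquad
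|\nu_\delta(z)|\le C|z|^{-1-\beta}\min\{1,(|z|/\zeta)^{\beta+\vartheta}\}.
\end{align}

\section{Derivation of the Upper Bound}\label{section_3}

We begin by describing the observations. Call $(k-1,k]$ the $k$th \textit{cell}, and call it \textit{active} if $X^\delta_k\ne X^\delta_{k-1}$. Almost surely, a cell is active exactly when it contains a \textit{renewal point}. This means a jump time of the walk if $\delta>0$, and a point in the closed range of $D$ if $\delta=0$.

For an active cell, let $x$ be the increment of the process. Let $u$ be the distance from the left end of the cell to its first renewal point (the \textit{entrance}), and $y$ the distance from its last renewal point to the right end. Suppose that the next active cell comes $j\ge1$ cells later and has entrance $u'$. Given $u$, this \textit{step} is independent of the past. With $w=1-u-y\in[0,1-u]$, its law is
\begin{align}\label{step}
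R^\delta_x(\dd w)\,\nu_\delta(j-1+y+u')\,\dd x\,\dd u',
\end{align}
where
\[
R^\delta_x=\delta\sum_{k\ge1}g_k(x)F^{*(k-1)}\quad(\delta>0),\qquad
R^0_x(\dd w)=\Bigl(\int_0^\infty\phi_\ell(x)p_\ell(w)\,\dd\ell\Bigr)\dd w,
\]
and $g_k$ is the density of $\sqrt\delta(\xi_1+\dots+\xi_k)$. For the walk, $k$ counts the jumps in the cell. For the limit, $\ell$ is the increment of $E$ over the cell, and \eqref{step} is the compensation formula at first passage \cite[Section III.2]{Bertoin}.

Let $c_0=\nu(3)/4$. By \eqref{nu_bounds}, $\nu_\delta\ge2c_0$ on $[1,3]$. We split the case $j=2$ at random into two cases, labeled $*$ and $2$, by writing
\[
\gamma^\delta_*(y,u')=c_0,\qquad
\gamma^\delta_2(y,u')=\nu_\delta(1+y+u')-c_0,\qquad
\gamma^\delta_j(y,u')=\nu_\delta(j-1+y+u')\quad(j\ne2,*).
\]
As a length, $*$ counts as $2$. A \textit{block} is the sequence of pairs $(x,j)$ up to and including the next label $*$. After this label the entrance is uniform and independent of the past. Hence the blocks after the first are i.i.d.\ and independent of the first.

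By the \textit{past} of a step we shall mean the values of $(x,y,j)$ in all earlier steps. Given the past, the entrance has density proportional to $\gamma^\delta_j(y,\cdot)$, where $y$ and $j$ belong to the preceding step. The limit process starts with entrance $0$ in the first cell. The first active cell of the walk has index $j_0$ and entrance $u$ with joint density $\delta\nu_\delta(j_0-1+u)$, and we include $j_0$ in the first block.

The entrance densities share two properties. Fix $h\in(0,1/4)$ with $(1-2h)^{-\beta/(1-\beta)}\le1.05$, and write $\|a\|=\int_0^1a$. A continuous, locally integrable function $a$ on $(0,\infty)$ is called \textit{regular} if it is nonnegative on $(0,1]$, its Laplace transform extends analytically from $\operatorname{Re}s>0$ to $S_\eta$, and
\[
\int_0^ha\ge c\|a\|>0,\qquad |\tilde a(s)|\le C\|a\|\quad(s\in S_\eta,\ |s|\ge1).
\]
These two constants are fixed so that the next proposition holds.

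\begin{proposition}\label{prop_regular}
For small $\delta\ge0$, the functions $\gamma^\delta_j(y,\cdot)=\gamma^\delta_j(\cdot,y)$, $0<y<1$, are regular, and so is $\nu_\delta(w+\cdot)$ for $w\ge0$ when $\delta>0$. The functions $b_j=\int_0^1\gamma^\delta_j(\cdot,u)\,\dd u$ and $b_\Sigma=\sum_jb_j$ are regular, with $\|b_j\|\asymp j^{-1-\beta}$ and $\|b_\Sigma\|\asymp1$.
\end{proposition}

\begin{proof}
Let $a=\nu_\delta(w+\cdot)$ and $A(w)=(w+\zeta)^{-\beta}(1+w)^{-1}$. For $s\in S_\eta$, rotate the ray of integration in $\tilde a(s)$ through the angle $2\eta$, in the direction opposite to $\arg s$. On this ray $|e^{-su}|\le e^{-c|s||u|}$ and $|w+u|\ge c(w+|u|)$. The second bound in \eqref{nu_bounds} therefore gives $|\tilde a(s)|\le CA(w)$ for $|s|\ge1$, and also $\|a\|\le CA(w)$. The first bound gives $\nu_\delta\ge\nu/2$ on $[C\zeta,\infty)$, so $\int_0^ha\ge cA(w)$.

Constants have transform proportional to $1/s$, and $\gamma^\delta_2\ge c_0$ on $[0,1]^2$, so $\gamma^\delta_*$ and $\gamma^\delta_2$ are covered too. Finally, the two defining inequalities are preserved by integration against positive measures, and $A$ is integrable uniformly in $\delta$.
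\end{proof}

If the entrance has density $a$, then by \eqref{step} the density of $(x,j,u')$ is $(a*R^\delta_x*b)(1)$ with $b=\gamma^\delta_j(\cdot,u')$. This leads us to define, for regular $a$ and $b$,
\[
G(\ell)=(a*p_\ell*b)(1),\qquad G(0)=(a*b)(1),\qquad G_k=(a*F^{*(k-1)}*b)(1).
\]
Put $I(\ell)=\sup_{\sigma>0}(\ell\sigma^\beta-\sigma)=(1-\beta)\beta^{\beta/(1-\beta)}\ell^{1/(1-\beta)}$ and $L=\log^2(1/\delta)$.

We shall invert Laplace transforms along the following contour $\mathcal C_\sigma$, $\sigma\ge1$. It consists of the segment from $\sigma-iA_0\sigma$ to $\sigma+iA_0\sigma$ and the two rays leaving its ends in the directions $\pm(\pi/2+\eta)$. It lies in $S_\eta\cap\{|s|\ge1\}$. If the constant $A_0$ is large, then $\operatorname{Re}s^\beta\ge\sigma^\beta$ along it. For $\sigma=\sigma(\ell)=\max\{1,(\beta\ell)^{1/(1-\beta)}\}$, it follows that
\begin{align}\label{contour}
(1+\ell)\int_{\mathcal C_{\sigma(\ell)}}|s|^2\,|e^{s-\ell s^\beta}|\,|\dd s|\le Ce^{-0.9I(\ell)},\qquad \ell\ge0.
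\end{align}
Suppose that a function $v$ is continuous on $(0,\infty)$ and that $\tilde v$ is analytic and polynomially bounded in $S_\eta\cap\{|s|\ge1\}$. Then $v(1)=(2\pi i)^{-1}\int_{\mathcal C_\sigma}e^s\tilde v(s)\,\dd s$. To see this, invert the transform of a sufficiently high primitive of $v$, deform the line of integration, and differentiate. The same formula holds in two variables.

\begin{proposition}\label{prop_G}
Let $a$ and $b$ be regular with $\|a\|=\|b\|=1$. Then
\begin{align}
&G(\ell)\ge c\,\ell e^{-1.1I(\ell)},\qquad G(\ell)+|G'(\ell)|\le Ce^{-0.9I(\ell)},\label{G_1}\\
&|G_k-G(k\delta)|\le C\omega e^{-0.9I(k\delta)}\qquad\text{if } k\delta\le L,\label{G_2}\\
&G_k\le Ce^{-ck\delta},\qquad |G_k-G(k\delta)|\le C\omega e^{-ck\delta}\qquad\text{for all }k\ge1.\label{G_3}
\end{align}
\end{proposition}

\begin{proof}
Kanter's representation \cite{Kanter} states that
\[
p_\ell(w)=\frac{\beta}{(1-\beta)\pi w}\int_0^\pi Y\mathsf A(\theta)e^{-Y\mathsf A(\theta)}\,\dd\theta,\qquad
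\mathsf A(\theta)=\frac{(\sin\beta\theta)^{\beta/(1-\beta)}\sin((1-\beta)\theta)}{(\sin\theta)^{1/(1-\beta)}},
\]
where $Y=\ell^{1/(1-\beta)}w^{-\beta/(1-\beta)}$. Note that $\mathsf A(0^+)=I(1)$. Restrict the integral to small $\theta$ if $\ell\ge1$, and to $\ell\le\pi-\theta\le2\ell$ if $\ell<1$. This gives
\begin{align}\label{p_lower}
p_\ell(w)\ge c\,\ell e^{-1.1I(\ell)}\qquad\text{for } w\in[1-2h,1].
\end{align}
Since $G(\ell)\ge(\int_0^ha)(\int_0^hb)\min_{[1-2h,1]}p_\ell$, the lower bound in \eqref{G_1} follows.

Next,
\[
G(\ell)=\frac1{2\pi i}\int_{\mathcal C_\sigma}e^{s-\ell s^\beta}\tilde a(s)\tilde b(s)\,\dd s,\qquad
G_k=\frac1{2\pi i}\int_{\mathcal C_\sigma}e^{s}\tilde f(\zeta s)^{k-1}\tilde a(s)\tilde b(s)\,\dd s.
\]
The upper bound in \eqref{G_1} follows from \eqref{contour}. On $\mathcal C_1$ we have $|\tilde f(\zeta s)|\le e^{-c\delta}$ by \eqref{psi_bounds}, so $G_k\le Ce^{-ck\delta}$.

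Now let $\ell=k\delta\le L$ and $\sigma=\sigma(\ell)$. For $1\le|s|\le\delta^{-\rho/4}$, condition (W) gives $\log\tilde f(\zeta s)=-\delta s^\beta+O(\delta\omega|s|^2)$. Since $L\omega|s|^2\to0$ uniformly in this range,
\[
\tilde f(\zeta s)^{k-1}=e^{-\ell s^\beta}\bigl(1+O(\omega(1+\ell)|s|^2)\bigr).
\]
On the rest of the contour, $|e^s|\le e^{-c|s|}$, while $|\tilde f(\zeta s)|$ and $|e^{-\ell s^\beta}|$ are at most $1$. That part contributes $O(\exp(-c\delta^{-\rho/4}))$, which is $O(\omega e^{-I(L)})$. Thus \eqref{contour} yields \eqref{G_2}.

The last bound in \eqref{G_3} follows from \eqref{G_2} if $k\delta\le L$. Otherwise it follows from the separate bounds on $G_k$ and $G$, because $e^{-cL}\le\omega$.
\end{proof}

The next proposition compares the two models inside one cell.

\begin{proposition}\label{prop_cell}
Let $a$ and $b$ be regular, and let $q_\delta(x)=(a*R^\delta_x*b)(1)$. Then $H^2(q_\delta,q_0)\le C\eps^2\|a\|\|b\|$.
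\end{proposition}

\begin{proof}
By homogeneity, assume $\|a\|=\|b\|=1$. We have $q_\delta=\delta\sum_kG_kg_k$ and $q_0=\int G(\ell)\phi_\ell\,\dd\ell$.

\textit{The region $|x|\le1$.} Here $q_0\ge c$ by \eqref{G_1}. By Plancherel's theorem, it suffices to bound the squared $L^2(\dd\theta)$ norm of
\[
\hat q_\delta(\theta)-\hat q_0(\theta)=\delta\sum_{k\ge1}G_kz^k-\int_0^\infty G(\ell)e^{-\ell\theta^2/2}\,\dd\ell,
\qquad z=\hat g(t),\quad t=\sqrt\delta\,\theta,
\]
by $C\eps^2$. Condition (J) gives $\int|z|^2\dd\theta\le C\delta^{-1/2}$ and $|z|\le e^{-c\min(t^2,1)}$. For $|t|\le1$ it also gives
\[
|z^k-e^{-kt^2/2}|\le Ck(|\kappa||t|^3+t^4)e^{-ckt^2}.
\]
Write $G(\ell)=G(0)e^{-\ell}+G^\circ(\ell)$ and $G_k=G(k\delta)+e_k$. We treat the three parts separately.

By \eqref{G_3}, $|\delta\sum e_kz^k|$ is at most $C\omega/(1+\theta^2)$ for $|t|\le1$ and at most $C\omega\delta|z|$ for $|t|>1$. Its squared norm is $O(\omega^2)$.

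By \eqref{G_1}, $|G^\circ(\ell)|\le C\ell e^{-\ell/2}$ and $|(G^\circ)'(\ell)|\le Ce^{-\ell}$. Let $|t|\le1$. Replacing $z^k$ by $e^{-kt^2/2}$ in $\delta\sum G^\circ(k\delta)z^k$ costs at most $C(|\kappa|\sqrt\delta|\theta|^3+\delta\theta^4)(1+\theta^2)^{-3}$. Replacing the resulting Riemann sum by its integral costs at most $\delta$ times the total variation of the integrand, hence at most $C\delta/(1+\theta^2)$. For $|t|>1$, the sum is at most $C\delta^2|z|$ and the integral is at most $C\theta^{-4}$. The squared norm of this part is $O(\kappa^2\delta+\delta^2)$.

The remaining part is the bounded number $G(0)$ times
\[
\frac{\delta z}{e^\delta-z}-\frac1{1+\theta^2/2}
=\frac{\Upsilon(t)+\delta(z-1)+O(\delta^2)}{(e^\delta-z)(1+\theta^2/2)},
\qquad \Upsilon(t)=\hat g(t)(1+t^2/2)-1.
\]
We have $|e^\delta-z|\ge c(\delta+\min(t^2,1))$ and $|z-1|\le C\min(t^2,1)$. So the terms other than $\Upsilon$ contribute at most $C\delta/(1+\theta^2)$. If $\iota=0$, then $\Upsilon$ vanishes identically. Otherwise, it contributes at most $C(|\kappa|\sqrt\delta|\theta|^3+\delta\theta^4)(1+\theta^2)^{-2}$ for $|t|\le1$, and at most $C\delta(|z|+t^{-2})$ for $|t|>1$. The squared norm of this contribution is $O(\kappa^2\delta+\delta^{3/2})$.

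\textit{The region $|x|>1$.} We pass from $q_\delta$ to $q_0$ in three stages. In each stage we keep $k$ or $\ell$ as an extra coordinate, which can only increase $H$.

First replace $G_k$ by $G(k\delta)$. Since $\int_{|x|>1}g_k\le\min(1,k\delta)$, Proposition \ref{prop_G} bounds the cost in $H^2$ by
\[
C\delta\sum_{k\delta\le L}\omega^2e^{-0.7I(k\delta)}+Ce^{-cL}\le C\omega^2.
\]

Next replace $g_k$ by $\phi_{k\delta}$. Let $\bar g_k$ be the density of $k^{-1/2}(\xi_1+\dots+\xi_k)$. We use the nonuniform local Edgeworth expansion \cite[Chapter VII, Theorem 17]{Petrov}. Under (J), it gives $\bar g_k=\phi_1(1+Q_k)+r_k$ for all large $k$, where
\[
|Q_k(v)|\le C(|\kappa|k^{-1/2}+k^{-1})(1+|v|)^{12},\qquad |r_k(v)|\le Ck^{-2}(1+|v|)^{-6}.
\]
According to whether $\phi_1|Q_k|$ or $|r_k|$ is larger, we see that $(\sqrt{\bar g_k}-\sqrt{\phi_1})^2\le4\phi_1Q_k^2+2|r_k|$. Hence
\[
\int_{|v|>M}\bigl(\sqrt{\bar g_k}-\sqrt{\phi_1}\bigr)^2\dd v\le C(\kappa^2k^{-1}+k^{-2})M^{-4},\qquad M>0.
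\]
For the finitely many remaining $k$, this holds by Markov's inequality. With $M=(k\delta)^{-1/2}$, the cost is at most $C\delta\sum_kG(k\delta)(\kappa^2k\delta^2+\delta^2)\le C(\kappa^2\delta+\delta^2)$.

Finally, replace $\delta\sum_kG(k\delta)\phi_{k\delta}$ by $q_0$. Comparing $\ell$ with $\delta\lceil\ell/\delta\rceil$ and using the Cauchy--Schwarz inequality bounds the cost by
\[
\delta^2\int_0^\infty\!\!\int_{|x|>1}\Bigl(\partial_\ell\sqrt{G(\ell)\phi_\ell(x)}\Bigr)^2\dd x\,\dd\ell
\le C\delta^2\int_0^\infty\Bigl(\ell\,\frac{G'(\ell)^2}{G(\ell)}+G(\ell)\Bigr)\dd\ell\le C\delta^2.
\]
The last inequality is \eqref{G_1}.
\end{proof}

We also need to compare the passages between cells. For $j\ne1$ this is immediate, since \eqref{nu_bounds} gives
\begin{align}\label{long_gaps}
\gamma^\delta_j/\gamma^0_j=1+O(\omega)\quad\text{on }[0,1]^2.
\end{align}
For $j=1$ no such pointwise bound holds, because a waiting time that straddles a sampling time can be very short. We therefore integrate out the positions on both sides of it.

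\begin{proposition}\label{prop_adjacent}
For regular $a$ and $b$, let
\[
\Psi_\delta(\ell,\ell')=\int_0^1\!\!\int_0^1(a*p_\ell)(1-y)\,\nu_\delta(y+u)\,(b*p_{\ell'})(1-u)\,\dd y\,\dd u.
\]
Then $H^2(\Psi_\delta,\Psi_0)\le C\omega^2\|a\|\|b\|$, as densities on $(0,\infty)^2$.
\end{proposition}

\begin{proof}
Assume $\|a\|=\|b\|=1$. The function $\Psi_\delta$ is the value at $(1,1)$ of a convolution in two variables. The double Laplace transform of $\nu_\delta(y+u)$ is $(\psi_\delta(s)-\psi_\delta(s'))/(s-s')$, with $\psi_0(s)=s^\beta$. Put $e(s)=\psi_\delta(s)-s^\beta$. For $s,s'\in S_\eta$ of modulus at least $1$,
\[
\Bigl|\frac{e(s)-e(s')}{s-s'}\Bigr|\le C\omega|s|^2|s'|^2.
\]
This follows directly from \eqref{psi_bounds} if $|s-s'|\ge c|s|$, and from Cauchy's estimate in $S_{3\eta}$ otherwise. Inversion along $\mathcal C_{\sigma(\ell)}\times\mathcal C_{\sigma(\ell')}$ and \eqref{contour} now give
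\[
|\Psi_\delta-\Psi_0|\le C\omega e^{-0.9(I(\ell)+I(\ell'))}.
\]
On the other hand, $\int_0^1a*p_\ell\ge c\,\Prob(D_\ell\le1-h)\ge ce^{-1.1I(\ell)}$. Here we used \eqref{p_lower} for $\ell\ge1$ and monotonicity for $\ell<1$. Since $\nu(y+u)\ge\nu(2)$, we obtain $\Psi_0\ge ce^{-1.1(I(\ell)+I(\ell'))}$. Integrating $(\Psi_\delta-\Psi_0)^2/\Psi_0$ completes the proof.
\end{proof}

Proposition \ref{prop_G} shows that $\int q_\delta\asymp\|a\|\|b\|$ for small $\delta\ge0$. Taking $b=b_j$, we find that for any step with a regular entrance density, in either model,
\begin{align}\label{j_law}
\Prob(\text{the label is }j\mid\text{past})\asymp j^{-1-\beta},\qquad \Prob(\text{the label is }*\mid\text{past})\ge c.
\end{align}
In particular, the number of steps in a block has a geometric tail.

Let $\tau$ be the number of blocks after the first whose first active cell has index at most $m$. The event $\{\tau\ge i\}$ is determined by the preceding blocks. By \eqref{j_law}, each block has length at least $m$ with probability at least $cm^{-\beta}$, so $\E[\tau]\le Cm^\beta$. We call the first $\tau+1$ blocks the \textit{record} of a path. The record determines the observations.

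\begin{theorem}\label{theorem_upper}
Assume \emph{(W)} and \emph{(J)}. For all $n,m\ge1$ and $\delta\in(0,1]$,
\[
\TV(P^\delta_{n,m},P^0_{n,m})^2\le H^2(P^\delta_{n,m},P^0_{n,m})\le C\Lambda.
\]
The bound $H^2\le C(\delta+m^\beta\eps^2)$ also holds for the laws of the record of one path, for small $\delta$.
\end{theorem}

\begin{proof}
Since $\Lambda\ge\delta$, we may assume that $\delta$ is small. For regular $a$ with $\|a\|=1$, let $\Pi^{i}(a)$ be the law of a block that starts with entrance density $a$, takes its first $i$ steps according to the walk, and takes the remaining ones according to the limit.

\textit{One replacement.} We claim that $H^2(\Pi^1(a),\Pi^0(a))\le C\eps^2$. Let $\Pi'$ be the finite measure obtained by using $R^0_x$ and $\gamma^\delta_j$ in the first step, and the limit thereafter.

To compare $\Pi^1(a)$ with $\Pi'$, reveal the second entrance $u'$. From there on, both measures use the same Markov kernel. By Propositions \ref{prop_regular} and \ref{prop_cell},
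\[
H^2(\Pi^1(a),\Pi')\le C\eps^2\sum_j\int_0^1\|\gamma^\delta_j(\cdot,u')\|\,\dd u'\le C\eps^2.
\]

To compare $\Pi'$ with $\Pi^0(a)$, split according to the first label. The labels $j\ne1$ contribute $O(\omega^2)$ by \eqref{long_gaps}. If $j=1$, we leave $u'$ hidden. We reveal instead the increments $\ell,\ell'$ of $E$ in the first two active cells, the second label $j'$, and the third entrance $u''$. Under both measures, the block is obtained from these variables by the same Markov kernel. Their joint densities are $\Psi_\delta$ and $\Psi_0$, with $b=\gamma^0_{j'}(\cdot,u'')$. By Proposition \ref{prop_adjacent}, the contribution is at most $C\omega^2\sum_{j'}\|b_{j'}\|\le C\omega^2$. This proves the claim.

\textit{One block.} To compare $\Pi^i(a)$ with $\Pi^{i-1}(a)$, reveal the past of step $i$, which has the same law under both. By \eqref{j_law}, the block reaches this step with probability at most $(1-c)^{i-1}$. When it does, the conditional entrance density is regular. The claim therefore gives
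\[
H(\Pi^i(a),\Pi^{i-1}(a))\le C(1-c)^{(i-1)/2}\eps.
\]
As $i\to\infty$, $\Pi^i(a)$ converges in total variation to the block law $\Pi^\infty(a)$ of the walk. Summing over $i$, we obtain
\begin{align}\label{one_block}
H^2(\Pi^\infty(a),\Pi^0(a))\le C\eps^2.
\end{align}

\textit{The first block.} The first cell of the walk is inactive with probability $O(\delta)$. On the complementary event, its entrance has the regular subprobability density $\delta\nu_\delta$, so \eqref{one_block} applies. It remains to compare the limit started from this density with the limit started from $0$. Since $|\tilde f(\zeta s)-1|\le C\delta|s|^\beta$, inversion and \eqref{contour} give, for regular $b$,
\[
|(\delta\nu_\delta*p_\ell*b)(1)-(p_\ell*b)(1)|\le C\delta\|b\|e^{-0.9I(\ell)}.
\]
Take $b=\gamma^0_j(\cdot,u')$ and integrate over $\ell$, $j$ and $u'$. The two measures are then seen to be within $C\delta$ in $L^1$. Hence the laws of the first block satisfy $H^2\le C(\delta+\eps^2)$.

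\textit{The whole record.} Let $H_1^2\le C\eps^2$ be the squared distance in \eqref{one_block} for uniform $a$. Write $\Prob_\delta$ and $\Prob_0$ for the two models. Adding the $i$th further block on $\{\tau\ge i\}$ multiplies the Hellinger affinity carried by this event by $1-H_1^2/2$. That affinity is at most $\sqrt{\Prob_\delta(\tau\ge i)\Prob_0(\tau\ge i)}$. Since $\tau\le m$, the laws of the record satisfy
\[
H^2\le C(\delta+\eps^2)+\tfrac12H_1^2\bigl(\E_\delta[\tau]+\E_0[\tau]\bigr)\le C(\delta+m^\beta\eps^2).
\]
Passing to the observations and using subadditivity over the $n$ paths completes the proof.
\end{proof}

\section{Tests Attaining the Threshold}\label{section_4}

We now show that each term in \eqref{def_Lambda} corresponds to an observable feature of the data.

\begin{theorem}\label{theorem_lower}
Assume \emph{(W)} and \emph{(J)}, and exclude the case where $g$ is the Laplace density and $\lambda=0$. Let $\delta\to0$, and let $n,m\ge1$ vary arbitrarily with $\delta$.
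\begin{enumerate}
\item[\emph{(a)}] If $\Lambda\to\infty$, then $\TV(P^\delta_{n,m},P^0_{n,m})\to1$.
\item[\emph{(b)}] $\TV(P^\delta_{n,m},P^0_{n,m})\to0$ if and only if $\Lambda\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may pass to subsequences. Under the limit, $X^0_1\ne0$ a.s., whereas $\Prob(X^\delta_1=0)\ge c\delta$. So the distance is at least $1-(1-c\delta)^n$. We may therefore assume that $n\delta$ is bounded and that $N\eps^2\to\infty$, where $N=nm^\beta$.

\textit{Bounded $m$.} In this case $\eps^2/\delta\to\infty$. Thus $\rho<\beta/2$, $\lambda\ne0$, $\delta=o(\omega)$ and $n\omega^2\to\infty$. By \eqref{psi_bounds}, $|\psi_\delta|\ge c$ on $\mathcal C_1$. Laplace inversion and dominated convergence give
\[
\E[(X^\delta_1)^2]-\E[(X^0_1)^2]
=-\delta+\frac1{2\pi i}\int_{\mathcal C_1}\frac{e^s}{s}\Bigl(\frac1{\psi_\delta(s)}-\frac1{s^\beta}\Bigr)\dd s
=\frac{(\lambda+o(1))\,\omega}{\Gamma(1+\beta-\rho)}.
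\]
The fourth moments are bounded, by \eqref{G_3} and (J). Hence the sample mean of the squared first observations separates the models.

From now on, let $m\to\infty$. Let $M$ be the total number of active cells with index in $\{2,\dots,m\}$, over all paths, and let $M'\le M$ be the sum of the $n$ values of $\tau$. By \eqref{j_law}, $\E[M]\le CN$ in both models.

The same bounds show that the length of a block, truncated at $m$, has mean at most $Cm^{1-\beta}$. This includes the first block. Indeed, $j_0$ has tail $O(t^{-\beta})$, and the first label of the limit exceeds $t\ge2$ with probability at most $\E[E_1]\int_{t-1}^\infty\nu\le Ct^{-\beta}$. Markov's inequality gives $\Prob(\tau<k)\le Ckm^{-\beta}$. Take $k=\lceil2\alpha m^\beta\rceil$ and apply Markov's inequality again, to the number of paths with $\tau<k$. In both models we get
\begin{align}\label{many_cells}
\Prob(M'<\alpha N)\le C\alpha+o(1)\qquad\text{for each }\alpha>0.
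\end{align}
By our assumptions, at least one of the following holds:
\[
\text{(i) }\kappa\ne0,\ \eps^2\asymp\delta;\qquad
\text{(ii) }\iota=1,\ \eps^2\asymp\delta^{3/2};\qquad
\text{(iii) }\lambda\ne0,\ \eps\asymp\omega.
\]

In cases (i) and (ii), we use a sum $S=\sum\Phi(x)$ over the $M$ active cells. Suppose that, given the past, $\Phi(x)$ has second moment at most $v$ in both models. Suppose also that its conditional mean is at least $\mu>0$ for the walk and at most $\mu/4$ for the limit. Whether a step is counted in $S$ is determined by its past. So $S$ minus the sum of the conditional means is a stopped martingale, with second moment at most $CvN$. By \eqref{many_cells}, both error probabilities of the test $\{S>\mu M/2\}$ tend to zero if $N\mu^2/v\to\infty$.

Given the past, $x$ has the density $q_\delta$ or $q_0$ of Proposition \ref{prop_cell}, with a regular $a$ of norm $1$ and $b=b_\Sigma$. Since $b_\Sigma\ge c$ on $[1/2,1]$, we have
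\[
G(0)=(a*b_\Sigma)(1)\ge c\int_0^ha\ge c.
\]

\textit{Case (i).} Take $\Phi(x)=-\operatorname{sgn}(\kappa)\sin x$. Its conditional mean under the limit is $0$, by symmetry. For $\ell=k\delta$,
\[
\operatorname{Im}\hat g(\sqrt\delta)^k=-\tfrac16\kappa\sqrt\delta\,\ell e^{-\ell/2}+O(\delta(\ell+\ell^2)).
\]
By Proposition \ref{prop_G}, the conditional mean under the walk is
\[
\tfrac16|\kappa|\sqrt\delta\Bigl(\int_0^\infty\ell e^{-\ell/2}G(\ell)\,\dd\ell+o(1)\Bigr)\ge c\sqrt\delta.
\]
Thus $v=1$ and $\mu=c\sqrt\delta$ are admissible, and $N\mu^2/v\asymp N\delta\to\infty$.

\textit{Case (ii).} The functions $t^{-2}$ and $\hat g(t)/(1-\hat g(t))$ are linearly independent on $(0,\infty)$. Otherwise, letting $t\to0$ would show that the second equals $2t^{-2}$, so that $g$ is the Laplace density. Hence there is a complex-valued $w\in C_c^\infty(0,\infty)$ with
\[
\int w(t)t^{-2}\,\dd t=0,\qquad \int w(t)\frac{\hat g(t)}{1-\hat g(t)}\,\dd t=1.
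\]
Take $\Phi(x)=\operatorname{Re}\int w(t)e^{itx/\sqrt\delta}\,\dd t$. Proposition \ref{prop_G} gives $|G(\ell)-G(0)|\le C\ell$ and $|G_k-G(0)|\le C(\omega+k\delta)$. Therefore, uniformly on the support of $w$,
\begin{align}\label{cusp}
\hat q_0\Bigl(\frac t{\sqrt\delta}\Bigr)=\delta G(0)\frac2{t^2}+O(\delta^2),\qquad
\hat q_\delta\Bigl(\frac t{\sqrt\delta}\Bigr)=\delta G(0)\frac{\hat g(t)}{1-\hat g(t)}+O(\delta\omega).
\end{align}
The conditional mean is thus $O(\delta^2)$ under the limit and at least $c\delta$ under the walk.

Since $g_k$ and $\phi_{k\delta}$ are at most $C(k\delta)^{-1/2}$, both $q_\delta$ and $q_0$ are uniformly bounded. Also $\int\Phi^2\le C\sqrt\delta$. Thus $v=C\sqrt\delta$ and $\mu=c\delta$ are admissible, and $N\mu^2/v\asymp N\delta^{3/2}\to\infty$.

\textit{Case (iii).} Put $r_\delta=\int_0^1\int_0^1\nu_\delta(y+u)\,\dd y\,\dd u=\int_0^\infty(2\min(z,1)-\min(z,2))\nu_\delta(z)\,\dd z$. The function $t\mapsto\int\min(z,t)\nu_\delta(z)\,\dd z$ has Laplace transform $\psi_\delta(s)/s^2$. By dominated convergence,
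\begin{align}\label{r_delta}
\frac{r_\delta-r_0}{\omega}
=\frac1{2\pi i}\int_{\mathcal C_1}(2e^s-e^{2s})\frac{\psi_\delta(s)-s^\beta}{\omega s^2}\,\dd s
\longrightarrow-\lambda\,\frac{2-2^{1-\beta-\rho}}{\Gamma(2-\beta-\rho)}\ne0.
\end{align}
Give an active cell the score $\mathbf 1_{\{j=1\}}-r_0x^2$, and let $\Xi$ be the total score of a block with uniform entrance. We first compute $\E_\delta[\Xi]$.

Start from a uniform position in a cell. Then all renewal positions of the walk are uniform modulo $1$, so each waiting time ends in the next cell with probability $\delta r_\delta$. For the limit, the compensation formula shows in the same way that such passages occur at mean rate $r_0$ per unit of $\ell$. By the renewal--reward theorem, the mean number of labels $j=1$ in a block is $r_\delta$ times the mean total of $k\delta$ (or of $\ell$) over the block. This last mean equals $\E_\delta[\sum x^2]$, because the jumps are centered and independent of the clock, and it is at least $c$. Hence, by \eqref{r_delta},
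\[
\E_0[\Xi]=0,\qquad |\E_\delta[\Xi]|=|r_\delta-r_0|\,\E_\delta\Bigl[\sum x^2\Bigr]\ge c\omega.
\]

Let $S$ be the total score of the active cells of index at most $m-1$, over all paths. It is a function of the observations. One path contributes $V+\sum_{i=1}^\tau\Xi_i$. Here $\Xi_i$ is the score of the $i$th further block, and $V$ is the score of the first block minus that of the recorded cells of index at least $m$.

Given the past, each score has a bounded second moment, by Proposition \ref{prop_G} and (J). The same is true in the first cell of the limit. The number of steps remaining in a block has a geometric tail, also when counted from the first active cell of index at least $m$. By Minkowski's inequality, $\Xi$ and $V$ have bounded second moments in both models. As $V$ is a function of the record, Theorem \ref{theorem_upper} and the Cauchy--Schwarz inequality give
\[
n\,|\E_\delta[V]-\E_0[V]|\le Cn(\sqrt\delta+m^{\beta/2}\omega)=o(N\omega).
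\]
The last step uses $n\sqrt\delta=O(\sqrt n)$, $m\to\infty$ and $N\omega^2\to\infty$. By Wald's second moment identity, $S-n\E_0[V]$ is $O_{\Prob}(\sqrt N)$ under the limit. Under the walk, it equals
\[
\E_\delta[\Xi]\,M'+o(N\omega)+O_{\Prob}(\sqrt N).
\]
In view of \eqref{many_cells}, both error probabilities of the test $\{|S-n\E_0[V]|>N^{3/4}\omega^{1/2}\}$ tend to zero. This proves (a).

(b) Sufficiency is Theorem \ref{theorem_upper}. Conversely, suppose that the distance tends to $0$ while $\Lambda\ge c$ along a subsequence. Choose integers $k\to\infty$ so slowly that $k\,\TV(P^\delta_{n,m},P^0_{n,m})\to0$. With $kn$ paths, the distance still tends to $0$, but $\Lambda$ is multiplied by $k$. This contradicts (a).
\end{proof}

\begin{remark}\label{remark_cusp}
\textbf{(The exponent $3/2$)} An active cell can contain an arbitrarily small amount of operational time, which is expressed by $G(0)>0$. This gives the density of the increment a cusp at $0$. Near the cusp the walk has made only a few jumps, and no central limit effect is available. By \eqref{cusp}, the two densities differ by an amount of order $\sqrt\delta$ on a window of width $\sqrt\delta$, which costs $\delta^{3/2}$ per active cell. The leading difference vanishes only if $\sum_{k\ge1}\hat g(t)^k=2/t^2$. This equation singles out the Laplace distribution, which is the law of Brownian motion at an independent exponential time.
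\end{remark}

\section{Application: Choosing the Sampling Interval and the Step Size}\label{section_5}

We first return to the original time scale. Let $X=X^1$ be the unscaled walk, observed at times $\Delta,2\Delta,\dots,T$, where $T=m\Delta$.

\begin{corollary}\label{cor_single}
Under the assumptions of Theorem \ref{theorem_lower}, put
\[
\gamma=\max\Bigl\{\frac{\beta}{\beta+2\rho},\ \frac25\,\iota,\ \frac12\,\mathbf 1_{\{\kappa\ne0\}}\Bigr\}.
\]
As $\Delta\to\infty$, the total variation distance between the laws of $(X_{k\Delta})_{k\le m}$ and $(B_{E_{k\Delta}})_{k\le m}$ tends to $0$ if and only if $\Delta/T^\gamma\to\infty$. It tends to $1$ if $\Delta/T^\gamma\to0$.
\end{corollary}

\begin{proof}
Divide both vectors by $\Delta^{\beta/2}$. By self-similarity, their laws become $P^\delta_{1,m}$ and $P^0_{1,m}$ with $\delta=\Delta^{-\beta}$. Moreover, $m^\beta\eps^2\asymp(T\Delta^{-1/\gamma})^\beta$. Now apply Theorem \ref{theorem_lower}.
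\end{proof}

For the waiting times of Section \ref{section_2}, the exponent $\gamma$ takes the following values.

\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}\hline
Waiting times & $\kappa\ne0$ & $\kappa=0$, not Laplace & Laplace jumps\\ \hline
stable or Mittag--Leffler & $1/2$ & $2/5$ & $1/3$\\ \hline
Lomax & $\max\{\frac12,\frac\beta{2-\beta}\}$ & $\max\{\frac25,\frac\beta{2-\beta}\}$ & $\frac\beta{2-\beta}$ (for $\beta\ge\frac12$)\\ \hline
\end{tabular}
\end{center}

In the first row, the threshold does not depend on $\beta$. For Lomax waiting times and Gaussian jumps there is a transition at $\beta=4/7$, above which the waiting times reveal the walk before the cusp does.

Next we consider the model of \cite{KK} without drift. Recall that two experiments with the same parameter set are \textit{asymptotically equivalent} if each can be obtained from the other by a Markov kernel, with an error in total variation that tends to $0$ uniformly in the parameter.

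\begin{corollary}\label{cor_LeCam}
Let $\mathcal B\subset(0,1)$ be compact and nonempty, with maximum $\bar\beta$. Take the parameter $(\beta,\sigma,\delta')$ in $\mathcal B\times(0,\infty)\times[0,\delta]$, and set $E^0=E$. As $\delta\to0$, observing $n$ independent paths of $(\sigma B_{E^{\delta'}_t})$ at times $1,\dots,m$ is asymptotically equivalent to observing $n$ independent paths of $(\sigma B_{E_t})$ at those times if and only if
\begin{align}\label{rule}
n\delta\to0\qquad\text{and}\qquad nm^{\bar\beta}\delta^{3/2}\to0.
\end{align}
\end{corollary}

\begin{proof}
Here $\eps^2\asymp\delta^{3/2}$, and total variation distances do not depend on $\sigma$. For $\tilde f(s)=e^{-s^\beta}$, we can choose $\eta$, $h$ and the constants in \eqref{psi_bounds}, \eqref{nu_bounds}, \eqref{contour} and \eqref{p_lower} uniformly in $\beta\in\mathcal B$. So the constant in Theorem \ref{theorem_upper} is uniform, and under \eqref{rule} the identity kernel gives the equivalence.

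Conversely, the parameters $(\bar\beta,1,\delta)$ and $(\bar\beta,1,0)$ give the same law in the second experiment. Equivalence therefore forces their laws in the first experiment to merge in total variation. By Theorem \ref{theorem_lower}(b), this implies \eqref{rule}.
\end{proof}

\begin{remark}\label{remark_delta}
(a) \textbf{(Choice of $\delta$)} For fixed $\beta$, the discretized process can stand in for the subdiffusion in every statistical procedure exactly when $\delta\ll\min\{n^{-1},(nm^\beta)^{-2/3}\}$. In that range, the level of any test and the coverage of any confidence set change by at most $C\sqrt\Lambda$. The stock data in \cite{KK} have $n=44$, $m=23400$ and an estimated index of $0.2718$, for which this minimum is about $0.013$. Our constant $C$ is not explicit, so the figure indicates only an order of magnitude. It suggests that the value $\delta=1$ used there should be read as part of the model, not as a numerical approximation.

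(b) \textbf{(Scope)} Condition (W) forces the waiting time density to be analytic, so it excludes, for example, a Pareto density with a hard lower cutoff. For Laplace jumps with $\lambda=0$, we have proved only the upper bound. The necessity in Corollary \ref{cor_LeCam} uses the fact that the step size is unknown. When it is known, we do not rule out equivalence beyond \eqref{rule} by means of a kernel other than the identity.
\end{remark}

\end{document}
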